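# Output-sensitive Ranking of Objective Vectors for Spanning Trees, Assignments and Integer Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of listing the distinct objective vectors of a multiobjective combinatorial optimization problem in the order of a weighted sum. For five classical problems, we compute the first $k$ vectors in time polynomial in $k$ and the input size, with binary encoded costs and any number of objectives. The algorithm is deterministic for spanning trees, arborescences and bases of a rational matrix, and randomized for assignments and integer flows. Even for one objective, the best earlier bounds we know of for spanning trees and assignments are $n^{O(k)}$. For a fixed number of objectives, and with randomization in the same two cases, it follows that the supported nondominated points of these problems can be enumerated in output-polynomial time. Under the same conditions, the Pareto-front can be enumerated in time polynomial in the input, the output and a depth parameter that counts objective vectors rather than solutions.

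## 1 Introduction

Bökler, Ehrgott, Morris and Mutzel (2017) proposed to measure algorithms for multiobjective combinatorial optimization (MOCO) against both their input and their output. In this framework the output consists of points in objective space. Each point counts once, however many solutions attain it. They showed that the Pareto-front of the biobjective shortest path problem cannot be enumerated in output-polynomial time unless $\mathbf P=\mathbf{NP}$, although its extreme points can.

A standard way to get from the extreme points to the remaining ones is to rank solutions by a weighted sum. This tool does not fit the framework, because a ranking may pass through exponentially many solutions before it reaches a second point. In this paper, we show that for several central MOCO problems the points themselves can be ranked.

An instance of a MOCO problem is a pair $(\mathcal S,C)$, where $\mathcal S\subseteq\mathbb Z^n$ is a finite, nonempty, implicitly given set of solutions and $C\in\mathbb Q^{d\times n}$. Its set of *points* is $\mathcal Y=\{Cx\mid x\in\mathcal S\}$. All numbers are encoded in binary, and $d$ is part of the input unless we say that it is fixed.

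**Definition 1.1 (Ranking Problem).** Given an instance, a weight vector $\ell\in\mathbb Q^d$ and an integer $k\ge1$, order the points $y\in\mathcal Y$ lexicographically by $(\ell^Ty,y_1,\dots,y_d)$. The goal is to output the first $\min\{k,|\mathcal Y|\}$ points, each with one solution attaining it. A MOCO problem is *rankable* if this can be done in time polynomial in $k$ and the encoding lengths of the instance and of $\ell$.

For $d=1$ and $\ell=1$, this asks for the $k$ smallest *distinct* objective values. Our main result is the following.

**Theorem 1.2.**

1. *The multiobjective spanning tree problem, the multiobjective arborescence problem, and the multiobjective base problem for matroids given by a rational matrix are rankable by a deterministic algorithm.*
2. *The multiobjective assignment problem and the multiobjective integer minimum-cost flow problem with finite capacities are rankable by a randomized algorithm with exponentially small error probability.*

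In particular, the points of these problems that lie in a given halfspace can be enumerated in incremental polynomial time. The running time depends neither on the number of solutions per point nor on the number of points outside the halfspace.

### 1.1 Earlier Results on Ranking

The $k$ best *solutions* can be found in time polynomial in $k$ by the partitioning method of Murty (1968) and Lawler (1972). Such rankings are used to close the duality gap of resource-constrained problems (Handler and Zang, 1980) and in the two-phase method (e.g., Przybylski et al., 2008).

Much less is known about distinct values. Proving a conjecture of Kano (1987), Mayr and Plaxton (1992) showed that the $k$-th smallest spanning tree weight is attained within $k-1$ exchanges of any minimum spanning tree. This gives running time $n^{O(k)}$. They also proved $\mathbf{NP}$-hardness when $k$ is part of the input; see the survey by Eppstein (2014). By Theorem 1.2, this hardness requires superpolynomially large $k$ unless $\mathbf P=\mathbf{NP}$. El Maalouly et al. (2025) find a perfect matching of $k$-th smallest weight in time $n^{O(k)}$. Their algorithm is deterministic and covers general graphs, whereas ours is randomized and covers bipartite graphs.

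A different task is to find the successor of an arbitrary given value. It contains subset sum and is $\mathbf{NP}$-hard; compare the discussion of ordered generation for flows by Könen and Stiglmayr (2023b). This is no obstacle for us, because the given value may have exponential rank.

Determinants give pseudo-polynomial algorithms for finding a solution of prescribed cost (Barahona and Pulleyblank, 1987; Mulmuley et al., 1987; Camerini et al., 1992). The attainable costs appear as the exponents of a polynomial. Sparse interpolation (Garg and Schost, 2009) recovers such a polynomial in time polynomial in its *total* number of terms. That number can be exponential when $k$ is small. Truncated products of sparse polynomials were studied by Bringmann and Nakos (2020) in connection with subset sum.

We start from the same determinants and evaluate them by the elimination method of Bareiss (1968). The new step is to truncate every intermediate entry at its own threshold, which is determined by a shortest path in an exchange graph. We show that these thresholds lose no information about the first $k$ values. We also show that each remaining exponent is, up to a shift, a sum of two of these values. Hence no entry has more than $k^2$ terms.

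### 1.2 Consequences for the Pareto-front

The following consequences hold for all problems of Theorem 1.2, with randomization for assignments and flows.

First, the supported nondominated points can be enumerated in output-polynomial time for fixed $d$. For spanning trees and bases of a rational matrix, $d$ need not be fixed. Okamoto and Uno (2007) and Könen and Stiglmayr (2023a) enumerate supported trees and flows, respectively. Those algorithms list equivalent solutions separately, a difference that Bökler et al. (2017) point out for trees.

Second, for fixed $d$ the whole Pareto-front can be enumerated in time polynomial in the input, the output and a parameter $\kappa$. Informally, $\kappa$ is the number of points that a best-chosen ranking has to pass to exclude any one location in objective space. The algorithm need not know $\kappa$ or the weights. This is not an output-polynomial bound, and for flows no such bound is possible unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

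### 1.3 Organization

Section 2 fixes notation and reduces ranking to a single objective. In Section 3, we prove a sufficient condition for ranking the common bases of two matrices. Section 4 derives Theorem 1.2 and gives a polynomially solvable problem for which ranking is hard. Section 5 treats supported points and the Pareto-front.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\chi^U$ for the incidence vector of a set $U$. We abbreviate $U\cup\{u\}$ by $U+u$ and $\sum_{u\in U}c_u$ by $c(U)$. The submatrix of $M$ with rows $X$ and columns $X'$, both in increasing order, is $M[X,X']$, and $M[U]:=M[U,U]$. The empty matrix has determinant $1$.

The encoding length of the instance is denoted by $L$. After multiplying $C$ by a common denominator, we may assume that $C$ is integral. We also assume that an integer $\rho\ge1$ with $\mathcal Y\subseteq[-\rho,\rho]^d$ can be computed in polynomial time. This holds for all problems of Theorem 1.2.

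The *Pareto-front* $\mathcal Y_N$ is the set of componentwise minimal points of $\mathcal Y$, and its elements are *nondominated*. A point is *supported* if it minimizes $\ell^Ty$ over $\mathcal Y$ for some $\ell$ with all entries positive. The set of supported points is $\mathcal Y_S\subseteq\mathcal Y_N$.

### 2.1 Enumeration and Randomization

An enumeration algorithm is *output-polynomial* if its running time is polynomial in $L$ and the number of outputs. It runs in *incremental polynomial time* if, for every $k$, it produces $k$ outputs or terminates within time $\operatorname{poly}(L,k)$.

A randomized algorithm receives an additional parameter $\sigma$, and its time bound is also polynomial in $\sigma$. With probability at least $1-2^{-\sigma}$, its entire output is correct and it meets the time bound. If a randomized subroutine is called repeatedly, we give the $j$-th call the parameter $\sigma+j$. Then all calls succeed with probability at least $1-2^{-\sigma}$, so we may argue as if the subroutine never failed.

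### 2.2 Reduction to One Objective

**Lemma 2.1.** *Given an instance and $\ell\in\mathbb Q^d$, we can compute $c\in\mathbb Z^n$ in polynomial time such that, for all $x,x'\in\mathcal S$, we have $c^Tx<c^Tx'$ if and only if $Cx$ precedes $Cx'$ in the order of Definition 1.1.*

*Proof.* Scale $\ell$ to be integral, put $R=2\rho+1$, and let
$$c^T=R^d\,\ell^TC+\sum_{i=1}^dR^{d-i}C_i ,$$
where $C_i$ is the $i$-th row of $C$. Two points differ by at most $R-1$ in each coordinate, and $\sum_{i>j}R^{d-i}(R-1)<R^{d-j}$ for $0\le j\le d$. So the first position in which the sequences $(\ell^Ty,y_1,\dots,y_d)$ differ decides the comparison. ∎

It therefore suffices to find the $k$ smallest distinct values of one integral objective.

### 2.3 Common Bases

Let $A,B\in\mathbb Q^{r\times n}$. A *base* of $A$ is an $r$-element set $S\subseteq[n]$ whose columns form a nonsingular matrix $A_S$. A *common base* is a base of both $A$ and $B$. We only consider pairs that have one. We use the weighted matroid intersection theorem in the following form.

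**Theorem 2.2 (Frank, 1981).** *A common base $S_0$ of minimum cost $c(S_0)$ can be found in polynomial time. Moreover, there are vectors $c^A,c^B$ with $c=c^A+c^B$ such that $S_0$ minimizes $c^A$ over the bases of $A$ and $c^B$ over the bases of $B$.*

## 3 A Sufficient Condition for Ranking

In this section, we rank the costs of the common bases of two matrices. The condition we need is the case of two summands of the integer decomposition property of Baum and Trotter (1978).

**Definition 3.1 (Decomposable Pair).** The pair $(A,B)$ is *decomposable* if the following holds. Whenever
$$\chi^{S}+\chi^{S'}=\chi^{T}+\chi^{T'}$$
for bases $S,S'$ of $A$ and bases $T,T'$ of $B$, this vector is also the sum of the incidence vectors of two common bases. The pair is *sign-consistent* if $\det A_S\det B_S$ has the same sign for all common bases $S$.

**Theorem 3.2.** *Given a decomposable pair $(A,B)$, a vector $c\in\mathbb Z^n$ and $k\ge1$, a randomized algorithm computes the $k$ smallest distinct costs of common bases, or all of them if there are fewer, together with one base for each. Its running time is polynomial in $k$ and the encoding length of $A$, $B$ and $c$. For sign-consistent decomposable pairs, no randomization is needed.*

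The rest of the section proves this theorem.

### 3.1 The Exchange Matrix

Compute a minimum-cost common base $S_0$. The *gap* of a common base $S$ is $c(S)-c(S_0)$. Let $\Gamma$ be the set of all gaps, and let $N(\Delta)=|\Gamma\cap[0,\Delta]|$. The gaps are integers in $[0,\|c\|_1]$, and $0\in\Gamma$. Put
$$w_u=-c_u\quad(u\in S_0),\qquad w_u=c_u\quad(u\notin S_0).$$
A common base $S_0\triangle U$ then has gap $w(U)$.

Multiply $A$ and $B$ from the left by $A_{S_0}^{-1}$ and $B_{S_0}^{-1}$, and index their rows by $S_0$. This does not change the bases. For a sign-consistent pair, we now have $\det A_S\det B_S>0$ for every common base $S$.

The *exchange matrix* $H\in\mathbb Q^{n\times n}$ has entries
$$h_{uv}=a_{uv},\qquad h_{vu}=-b_{uv}\qquad(u\in S_0,\ v\notin S_0),$$
and is zero elsewhere. For $X,X'\subseteq[n]$, let
$$\beta(X,X')=(S_0\setminus X)\cup(X'\setminus S_0).$$

**Lemma 3.3.** *Let $|X|=|X'|$. Then $H[X,X']$ is nonsingular if and only if $\beta(X,X')$ is a base of $A$ and $\beta(X',X)$ is a base of $B$. In particular, $H[U]$ is nonsingular if and only if $S=S_0\triangle U$ is a common base. In this case $\det H[U]=\det A_S\det B_S$.*

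*Proof.* The matrix $H[X,X']$ is zero outside the two blocks $P=A[X\cap S_0,X'\setminus S_0]$ and $-Q^T$, where $Q=B[X'\cap S_0,X\setminus S_0]$. These blocks share no row and no column. So it is nonsingular exactly if $P$ and $Q$ are square and nonsingular. Since $A_{S_0}$ and $B_{S_0}$ are identity matrices, this is the stated condition.

For $X=X'=U$, a simultaneous permutation of rows and columns gives
$$\det H[U]=\det\begin{pmatrix}0&P\\-Q^T&0\end{pmatrix}=\det P\det Q .$$
Expanding along the unit columns gives $\det A_S=\varepsilon\det P$ and $\det B_S=\varepsilon\det Q$ with the same sign $\varepsilon$. ∎

The *exchange graph* has node set $[n]$ and an arc $(u,v)$ of length $w_u$ whenever $h_{uv}\ne0$. It has no cycle of negative length. To see this, let $u\in S_0$ and $v\notin S_0$. An arc $(u,v)$ means that $S_0-u+v$ is a base of $A$, so $c^A_v-c^A_u\ge0$ by Theorem 2.2. Likewise, an arc $(v,u)$ gives $c^B_v-c^B_u\ge0$. A cycle alternates between the two kinds of arcs, and these differences add up to its length.

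Hence the distances $\operatorname{dist}(u,v)\in\mathbb Z\cup\{\infty\}$ can be computed in polynomial time. They satisfy $\operatorname{dist}(u,u)=0$ and the triangle inequality. The next lemma is the usual shortest path argument from matroid intersection.

**Lemma 3.4.** *Let $u\ne v$ and $\operatorname{dist}(v,u)<\infty$. There is a set $R\subseteq[n]\setminus\{u,v\}$ such that $H[R+v,R+u]$ is nonsingular and $w(R+v)=\operatorname{dist}(v,u)$.*

*Proof.* Among the shortest paths from $v$ to $u$, take one with fewest arcs, say $v=r_0,r_1,\dots,r_q=u$. Let $R$ be its set of inner nodes. Its length is $w(R+v)$.

A nonzero term of $\det H[R+v,R+u]$ corresponds to a bijection $\pi\colon\{0,\dots,q-1\}\to\{1,\dots,q\}$ such that every $(r_i,r_{\pi(i)})$ is an arc. The numbers
$$w_{r_i}+\operatorname{dist}(v,r_i)-\operatorname{dist}(v,r_{\pi(i)})$$
are nonnegative. Their sum does not depend on $\pi$, and it is zero for $\pi(i)=i+1$. So all of them are zero.

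If $\pi(i)>i+1$ for some $i$, the arc $(r_i,r_{\pi(i)})$ would give a shortest path with fewer arcs. Thus $\pi(i)\le i+1$ for all $i$, which forces $\pi(i)=i+1$. The determinant therefore has exactly one nonzero term. ∎

### 3.2 The Exponents of the Minors

Let $z\in\mathbb Z^n$, to be chosen later, and write $z^U=\prod_{u\in U}z_u$. Consider the following matrix of Laurent polynomials in $t$:
$$M=I+\operatorname{diag}(z_1t^{w_1},\dots,z_nt^{w_n})\,H .$$
For $u,v>j\ge0$, let $m^j_{uv}=\det M[[j]+u,[j]+v]$. Let $p_0=1$ and $p_j=m^{j-1}_{jj}$, so that $p_n=\det M$. Expanding by multilinearity in the rows gives
$$m^j_{uu}=\sum_{U\subseteq[j]+u}z^U\,t^{w(U)}\det H[U],\tag{1}$$
and, for $u\ne v$,
$$m^j_{uv}=\sum_{U\subseteq[j]}z^{U+u}\,t^{w(U+u)}\det H[U+u,U+v].\tag{2}$$

By (1) and Lemma 3.3, the exponents of $p_n$ are exactly the gaps, unless coefficients cancel. To compute $p_n$ by elimination we also need the minors (2), whose terms do not describe solutions. The following lemma relates them to solutions. It is the only place where decomposability is used.

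**Lemma 3.5.** *For every $z$, each exponent $\alpha$ occurring in $m^j_{uv}$ has the following properties.*

1. *$\alpha\ge\operatorname{dist}(u,v)$. In particular, this distance is finite.*
2. *If $\operatorname{dist}(v,u)<\infty$, then $\alpha+\operatorname{dist}(v,u)=g+g'$ for some $g,g'\in\Gamma$.*

*Proof.* If $u=v$, then $\alpha\in\Gamma$ by (1), and both claims hold. So let $u\ne v$. By (2), we have $\alpha=w(U+u)$ for a set $U$ such that $H[U+u,U+v]$ is nonsingular.

A nonzero term of this determinant is a set of arcs of total length $\alpha$, consisting of a path from $u$ to $v$ and some cycles. The cycles have nonnegative length, which proves the first claim.

For the second claim, take $R$ from Lemma 3.4 and put
$$X_1=U+u,\quad X_1'=U+v,\qquad X_2=R+v,\quad X_2'=R+u.$$
The sets $U$ and $R$ may intersect. In any case,
$$\chi^{X_1}+\chi^{X_2}=\chi^{X_1'}+\chi^{X_2'}=:\mu .$$
By Lemma 3.3, the sets $\beta(X_1,X_1')$ and $\beta(X_2,X_2')$ are bases of $A$, and the sets $\beta(X_1',X_1)$ and $\beta(X_2',X_2)$ are bases of $B$. For both pairs, the sum of the incidence vectors is the vector $x$ with $x_i=2-\mu_i$ for $i\in S_0$ and $x_i=\mu_i$ otherwise. By decomposability, $x$ is the sum of the incidence vectors of two common bases. Their gaps $g,g'$ satisfy
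$$g+g'=c^Tx-2c(S_0)=w^T\mu=\alpha+\operatorname{dist}(v,u).\qquad∎$$

### 3.3 Truncated Elimination

For a Laurent polynomial $f$, let $[f]_\theta$ consist of the terms of $f$ with exponent at most $\theta$. Given an integer $\Delta\ge0$, define
$$\theta_{uv}=\Delta-\operatorname{dist}(v,u),\qquad \bar m^j_{uv}=[m^j_{uv}]_{\theta_{uv}},\qquad \bar p_j=[p_j]_\Delta .$$
If $\operatorname{dist}(v,u)=\infty$, then $\bar m^j_{uv}=0$. Note that $\bar p_j=\bar m^{j-1}_{jj}$ for $j\ge1$. These thresholds keep the entries short, and they still allow us to carry out the elimination.

**Lemma 3.6.** *Each $\bar m^j_{uv}$ has at most $N(\Delta)^2$ terms. Moreover, for $u,v>j\ge1$,*
$$\bigl[\bar p_{j-1}\,\bar m^j_{uv}\bigr]_{\theta_{uv}}=\bigl[\bar p_j\,\bar m^{j-1}_{uv}-\bar m^{j-1}_{uj}\,\bar m^{j-1}_{jv}\bigr]_{\theta_{uv}}.\tag{3}$$

*Proof.* We may assume $\operatorname{dist}(v,u)<\infty$. By Lemma 3.5, an exponent $\alpha\le\theta_{uv}$ satisfies $\alpha+\operatorname{dist}(v,u)=g+g'\le\Delta$. Gaps are nonnegative, so both $g$ and $g'$ are at most $\Delta$. This proves the bound.

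Sylvester's determinant identity (see Bareiss, 1968) states that
$$p_{j-1}\,m^j_{uv}=p_j\,m^{j-1}_{uv}-m^{j-1}_{uj}\,m^{j-1}_{jv}.$$
It suffices to show that, in each of the three products, a discarded term of one factor times any term of the other has exponent greater than $\theta_{uv}$. We use Lemma 3.5(1) and the triangle inequality.

- A discarded term of $m^j_{uv}$ or $m^{j-1}_{uv}$ has exponent greater than $\theta_{uv}$, and the exponents of $p_{j-1}$ and $p_j$ are nonnegative.
- A discarded term of $p_{j-1}$ or $p_j$ gives an exponent greater than $\Delta+\operatorname{dist}(u,v)\ge\theta_{uv}$.
- A discarded term of $m^{j-1}_{uj}$ gives an exponent greater than $\Delta-\operatorname{dist}(j,u)+\operatorname{dist}(j,v)\ge\theta_{uv}$.
- A discarded term of $m^{j-1}_{jv}$ gives an exponent greater than $\Delta-\operatorname{dist}(v,j)+\operatorname{dist}(u,j)\ge\theta_{uv}$.

In each case, the distances involved are finite whenever the other factor is nonzero. ∎

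The *truncated elimination* with parameters $z,\Delta,k$ stores polynomials as lists of terms with binary exponents. It first truncates the entries of $M$, each of which has at most one term. Then, for $j=1,\dots,n-1$ and all $u,v>j$, it computes the right-hand side $f$ of (3) and recovers $\bar m^j_{uv}$ by division.

The division works as follows. Let $\gamma$ be the constant term of $\bar p_{j-1}$. If $\gamma=0$, we stop with a failure. Otherwise, $f=0$ holds exactly if $\bar m^j_{uv}=0$. If $f\ne0$, its lowest term is $\gamma$ times the lowest term $\tau$ of $\bar m^j_{uv}$. We record $\tau$, subtract $[\bar p_{j-1}\tau]_{\theta_{uv}}$ from $f$, and repeat. Every step produces one term of $\bar m^j_{uv}$.

The procedure *aborts* as soon as a quotient has more than $k^2$ terms. If it runs to the end, it returns $\bar p_n$.

**Lemma 3.7.** *The truncated elimination takes time polynomial in $k$ and the encoding lengths of $A,B,c,z$ and $\Delta$. If every $p_j$ has a nonzero constant term, then it returns $[p_n]_\Delta$ or aborts. It aborts only if $N(\Delta)>k$.*

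*Proof.* The last two claims follow from Lemma 3.6 by induction on $j$. There are $O(n^3)$ multiplications and divisions, and each creates $O(k^4)$ terms.

Every stored coefficient is a coefficient of a minor of $M$. By (1) and (2), it is a sum of at most $2^n$ minors of $H$, each multiplied by a product of entries of $z$. These minors have a common denominator of polynomial length, so the coefficient has polynomial length. The coefficients of the products and remainders are sums of $O(k^2)$ products of two such numbers. All exponents have absolute value at most $2\|c\|_1$. ∎

### 3.4 Finding the Values and the Bases

It remains to prevent cancellation and to choose $\Delta$.

*Proof of Theorem 3.2.* For $W\subseteq[n]$ and $g\in\mathbb Z$, consider the polynomial
$$q_{W,g}(z)=\sum_{U\subseteq W,\ w(U)=g}z^U\det H[U].$$
By Lemma 3.3, it is not identically zero exactly if some common base $S$ with $S\triangle S_0\subseteq W$ has gap $g$. Call $z$ *good* if it is not a root of any $q_{W,g}$ that is not identically zero.

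There are at most $\sum_W2^{|W|}=3^n$ such polynomials, each of degree at most $n$. Draw the entries of $z$ independently and uniformly from $[n3^n2^\sigma]$. By the Schwartz–Zippel lemma (Schwartz, 1980), $z$ is good with probability at least $1-2^{-\sigma}$. For a sign-consistent pair, all coefficients are nonnegative by Lemma 3.3, so $z=\mathbf 1$ is good. From now on, let $z$ be good.

Let $z|_W$ agree with $z$ on $W$ and be zero elsewhere. If we build $M$ from $z|_W$, then
$$p_n=\sum_gq_{W,g}(z)\,t^g .$$
The constant term of $p_j$ is $q_{W\cap[j],0}(z)$. It is nonzero, because $U=\emptyset$ contributes the monomial $1$ to this polynomial. So Lemma 3.7 applies for every $W$.

First take $W=[n]$. One run decides whether $N(\Delta)\le k$. If it aborts, the answer is no. Otherwise, the exponents of its output are exactly the gaps up to $\Delta$. By binary search, we find the largest integer $\Delta\in[0,\|c\|_1]$ with $N(\Delta)\le k$. Then $N(\Delta)=\min\{k,|\Gamma|\}$, and the run for this $\Delta$ gives the required values.

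Now fix this $\Delta$ and a gap $g\le\Delta$. No run with this $\Delta$ aborts, so we can evaluate $q_{W,g}(z)$ for every $W$. Start with $W=[n]$. For $u=1,\dots,n$, delete $u$ from $W$ if $q_{W\setminus\{u\},g}(z)\ne0$. At the end, there is a set $U\subseteq W$ such that $S_0\triangle U$ is a common base of gap $g$. Any element of $W\setminus U$ would have been deleted. So $U=W$, and we output $S_0\triangle W$.

In total, we use $O(\log(2+\|c\|_1)+nk)$ runs of the truncated elimination. ∎

## 4 Examples of Rankable Problems and a Hard Problem

In this section, we verify the condition of Theorem 3.2 for the problems of Theorem 1.2. We then show that polynomial-time optimization alone does not imply rankability.

### 4.1 Trees, Arborescences and Assignments

**Proposition 4.1.** *The bases of a rational matrix, the spanning trees of a connected graph, and the spanning arborescences of a digraph with a given root are the common bases of a decomposable, sign-consistent pair. The perfect matchings of a bipartite multigraph are the common bases of a decomposable pair. These pairs can be constructed in polynomial time.*

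*Proof.* For a matrix $A$, delete dependent rows and take $B=A$. Both properties are immediate. Spanning trees are the case in which $A$ is the node-arc incidence matrix of an orientation, with one row removed.

For arborescences in a digraph on $V$, delete all loops and all arcs entering the root. Index the rows by the non-root nodes. Let the column of an arc have the entry $1$ at its head in both $A$ and $B$. In $A$, let it also have the entry $-1$ at its tail, unless the tail is the root. The bases of $A$ are the spanning trees. The bases of $B$ contain exactly one arc entering each non-root node. So the common bases are the arborescences. For an arborescence $S$, the matrix $A_SB_S^T$ is triangular with unit diagonal when the nodes are sorted by depth. Hence $\det A_S\det B_S=1$.

Regard a vector as in Definition 3.1 as a multiset of arcs, and let $X$ be a nonempty set of non-root nodes. Exactly $2|X|$ arcs have their head in $X$. At most $2(|X|-1)$ arcs have both ends in $X$, because the multiset consists of two trees. So at least two arcs enter $X$. By the branching theorem of Edmonds (1973), this condition implies that there are two arc-disjoint spanning arborescences. Together they use all $2(|V|-1)$ arcs.

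For perfect matchings, let $A$ and $B$ be the node-edge incidence matrices of the two sides. A vector as in Definition 3.1 is a $2$-regular bipartite multigraph. Its cycles are even, so it splits into two perfect matchings. ∎

### 4.2 Integer Flows

An instance of the integer flow problem is a digraph with integral supplies and finite integral lower and upper bounds on the arcs. These numbers may be exponentially large. However, only a small part of each capacity matters for the first $k$ values.

**Lemma 4.2.** *Let $x^0$ be a minimum-cost integer flow. Each of the $k$ smallest distinct costs is attained by adding to $x^0$ at most $k-1$ unit flows around cycles of its residual network, within the residual capacities.*

*Proof.* Let $x$ attain one of these costs. By flow decomposition, $x-x^0$ is a sum of unit flows around cycles of the residual network that together respect the residual capacities. Adding any subfamily of them to $x^0$ gives a feasible flow.

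No cycle has negative cost. We discard those of cost zero, which preserves the total cost. If $q$ cycles remain, adding them one at a time gives $q+1$ distinct costs, all at most $c^Tx$. Hence $q+1\le k$. ∎

*Proof of Theorem 1.2.* By Lemma 2.1, it suffices to treat one integral objective $c$. Theorem 3.2 and Proposition 4.1 cover all problems except flows.

For flows, compute $x^0$. Replace each residual arc of capacity $\nu$ by $\min\{\nu,k\}$ copies, and let $Q$ be the set of all copies. If $Q$ is empty, then $x^0$ is the only flow. Call $Q'\subseteq Q$ *balanced* if its in-degree equals its out-degree at every node. Every balanced set yields a feasible flow whose cost is $c^Tx^0$ plus the residual cost of $Q'$. By Lemma 4.2, each of the $k$ smallest flow costs arises in this way. So it suffices to find the $k$ smallest costs of balanced sets.

Build a bipartite multigraph with a copy of $Q$ on each side. Join the two copies of each arc by an *idle* edge of cost zero. Whenever the head of $a$ is the tail of $a'$, also join the left copy of $a$ to the right copy of $a'$, at the residual cost of $a$.

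The non-idle edges of a perfect matching permute a subset $Q'$ of $Q$. This subset is balanced and has the same cost as the matching. Conversely, every balanced set arises from such a matching, by pairing entering and leaving arcs at each node. The multigraph has size $\operatorname{poly}(L,k)$, so the result for assignments applies. ∎

### 4.3 Example of a Hard Problem: Bipartite Stable Sets

Lawler's method ranks the solutions of every $0/1$ problem over which arbitrary linear objectives can be minimized in polynomial time. There is presumably no such theorem for points. Stable sets in bipartite graphs are described by a totally unimodular system, and yet we have the following.

**Proposition 4.3.** *The biobjective stable set problem in bipartite graphs is not rankable by a deterministic algorithm unless $\mathbf P=\mathbf{NP}$, and not by a randomized algorithm unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

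*Proof.* Let the two objectives count the chosen nodes on the two sides. Then $|\mathcal Y|\le(n+1)^2$, so a ranking algorithm lists $\mathcal Y$ in polynomial time. We have $(q,q)\in\mathcal Y$ exactly if the bipartite complement of the graph contains $K_{q,q}$. Deciding this is $\mathbf{NP}$-complete (Garey and Johnson, 1979, problem GT24). ∎

## 5 Enumerating Supported Points and the Pareto-front

We now use ranking as a subroutine. The algorithms of this section are deterministic if the ranking algorithm is, and randomized in the sense of Section 2.1 otherwise.

### 5.1 Supported Points

For a positive weight vector $\ell$, we can list all points minimizing $\ell^Ty$ by ranking with $k=1,2,\dots$ until the weighted sum increases or $\mathcal Y$ is exhausted. All minimizers are supported, so $k$ never exceeds $|\mathcal Y_S|+1$. It remains to find enough weight vectors.

**Theorem 5.1.** *For a rankable problem and fixed $d$, the set $\mathcal Y_S$ can be enumerated in output-polynomial time. For spanning trees and bases of a rational matrix, this holds deterministically even if $d$ is part of the input.*

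*Proof.* Ranking with $k=1$ solves the weighted-sum problem. Bökler and Mutzel (2015) showed that, for fixed $d$, this suffices to enumerate the vertices of the upper image $\operatorname{conv}\mathcal Y+\mathbb R^d_{\ge}$ in time polynomial in $L$ and their number. These vertices are supported. Since $d$ is fixed, we can then compute all faces of the upper image, and an exposing weight vector for each, in time $\operatorname{poly}(L,|\mathcal Y_S|)$. The faces exposed by positive vectors are exactly the bounded ones. We list the minimizers for each bounded face and discard duplicates.

Now consider bases of a matrix with arbitrary $d$. A base $S$ is optimal for $\ell$ exactly if no single exchange improves it. This is a system of at most $n^2$ linear inequalities in $\ell$. We start with the minimizers for $\ell=\mathbf 1$. For each point found, with its representative base $S$, and for all $u,v\in[n]$, we solve the system
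$$\ell\ge\mathbf 1,\qquad S\text{ is optimal for }\ell,\qquad \ell^TC(e_v-e_u)=0.\tag{4}$$
If it is feasible, we list all minimizers for one solution $\ell$ of polynomial length. Only supported points are found, so this takes output-polynomial time.

To prove completeness, we use the connectivity argument for supported bases (cf. Ehrgott, 1996). Move $\ell$ along a segment between two positive vectors. The set of optimal bases changes at finitely many positions, and at each of them it contains the bases that are optimal just before and just after. The optimal bases for one vector are the bases of a matroid, so they are connected by exchanges. Hence any two bases with supported points are joined by a sequence of exchanges in which consecutive bases are optimal for a common positive vector.

Let $T$ and $T'=T-u+v$ be consecutive in such a sequence. Suppose that $C\chi^T$ has been found, with representative $S$. Since $C\chi^S=C\chi^T$, a multiple of the common weight vector satisfies (4). For *every* solution of (4), the point $C\chi^{T'}=C\chi^S+C(e_v-e_u)$ is a minimizer. So it is found as well. ∎

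### 5.2 The Canonical Decision Problem

Call $b\in\mathbb R^d$ *feasible* if $y\le b$ for some $y\in\mathcal Y$. Deciding feasibility is the canonical decision problem of Bökler et al. (2017), and it is $\mathbf{NP}$-hard for the problems considered here. We measure its difficulty by a one-sided version of the halfspace depth of Tukey (1975).

**Definition 5.2 (Depth).** The *depth* of $b\in\mathbb R^d$ is
$$\delta(b)=\min_{\ell\ge0}\ \bigl|\{y\in\mathcal Y\mid \ell^Ty\le\ell^Tb\}\bigr| .$$
The *depth of the instance* is $\kappa=\max\{\delta(b)\mid b\in\mathbb R^d\text{ is not feasible}\}$.

If we knew the best $\ell$, one ranking would find all points below $b$. We show that this knowledge is unnecessary. Ranking allows us to minimize a weighted sum over $\mathcal Y\setminus F$ for any given set $F$: we rank $|F|+1$ points and take the first one outside $F$. This is an objective-space counterpart of the forbidden vertices problem of Angulo et al. (2015).

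We combine it with the ellipsoid method in the following form (Grötschel et al., 1988, Chapter 6). Suppose that a system of inequalities in $d$ variables, each of encoding length at most $\varphi$, is given by an oracle that returns a violated inequality whenever there is one. Then, within $\operatorname{poly}(d,\varphi)$ steps and oracle calls, we either find a solution or conclude that the returned inequalities alone have none.

**Theorem 5.3.** *For a rankable problem with any number of objectives and $b\in\mathbb Q^d$, all points $y\le b$ of $\mathcal Y$ can be listed, with one solution each, in time polynomial in $L$, $\delta(b)$ and the encoding length of $b$.*

*Proof.* Start with $F=\emptyset$. In each *round*, apply the ellipsoid method to the system
$$\ell\ge0,\qquad \ell^T(y-b)\ge1\quad\text{for all }y\in\mathcal Y\setminus F.\tag{5}$$
We separate by minimizing over $\mathcal Y\setminus F$. If (5) has a solution, then no point outside $F$ lies below $b$. We output the points of $F$ that do and stop. Otherwise, we add to $F$ the set $F'$ of points returned by the oracle in this round. The size of $F'$ has a polynomial bound independent of $F$. So the time for round $j$ is polynomial in $j$ and the input size.

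Let $\ell^*$ attain $\delta(b)$. Every set $F'$ contains a point with $\ell^{*T}y\le\ell^{*T}b$, since otherwise a multiple of $\ell^*$ would satisfy all returned inequalities. The sets $F'$ are pairwise disjoint, so there are at most $\delta(b)+1$ rounds. ∎

### 5.3 The Pareto-front

By definition, $\kappa$ bounds the depth of infeasible vectors. We first show that it also controls the nondominated points.

**Lemma 5.4.** *Every $y\in\mathcal Y_N$ satisfies $\delta(y)\le d\kappa+1$.*

*Proof.* Let $\eta=1/(4\rho+1)$. For $i\in[d]$, define $b^i$ by $b^i_i=y_i-\eta$ and $b^i_j=y_j+\frac12$ for $j\ne i$. An integral point below $b^i$ would dominate $y$, so $b^i$ is not feasible. Let $\ell^i$ attain $\delta(b^i)\le\kappa$.

If $(\ell^i)^Tb^i\ge(\ell^i)^Ty$ for some $i$, then $\delta(y)\le\kappa$. Otherwise, $\sum_{j\ne i}\ell^i_j<2\eta\,\ell^i_i$ holds for every $i$. Each $y'\in\mathcal Y$ with $y'_i<y_i$ then satisfies
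$$(\ell^i)^T(y'-b^i)\le-(1-\eta)\,\ell^i_i+2\rho\sum_{j\ne i}\ell^i_j<(-1+\eta+4\rho\eta)\,\ell^i_i=0 .$$
So for each $i$ there are at most $\kappa$ such points. Every remaining point $y'\ne y$ satisfies $y'\ge y$, and hence $\mathbf 1^Ty'>\mathbf 1^Ty$. The weight vector $\mathbf 1$ gives the claim. ∎

**Theorem 5.5.** *For a rankable problem and fixed $d$, the Pareto-front can be enumerated, with one solution for each point, in time $\operatorname{poly}(L,|\mathcal Y_N|,\kappa)$. The algorithm does not need to know $\kappa$.*

*Proof.* We first give a subroutine that takes an integral vector $b\in[-\rho-1,\rho]^d$. It returns a nondominated point below $b$ or reports that there is none.

For a budget $K$, a *test* of a vector runs at most $K$ rounds of the algorithm of Theorem 5.3. Call the vector *refuted* if one of its coordinates is less than $-\rho$ or its test finishes with an empty list. Call it *open* otherwise. A refuted vector is not feasible. For $K=1,2,4,\dots$, we do the following.

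1. If $b$ is refuted, report that there is no point below $b$.
2. Put $b'=b$. For $i=1,\dots,d$, bisect coordinate $i$ between $-\rho-1$ and its current value. Keep a refuted lower end and an open upper end, until $b'$ is open and $b'-e_i$ is refuted.
3. If the test of the final $b'$ finishes with a nonempty list, return $b'$ and its solution.

Lowering other coordinates preserves infeasibility. So after step 2, none of the vectors $b'-e_i$ is feasible. If $b'$ is feasible, it is therefore itself a nondominated point. Thus every answer is correct.

Once $K\ge d\kappa+2$, every infeasible vector is refuted. Then either step 1 answers, or $b'$ is feasible and hence nondominated. In the latter case its test finishes by Lemma 5.4. So the subroutine takes time $\operatorname{poly}(L,\kappa)$.

We finish with the usual grid of $\varepsilon$-constraints (cf. Bökler et al., 2017, Section 3). Let $Z\subseteq\mathcal Y_N$ be the set of points found so far. Apply the subroutine to the vectors $b$ with
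$$b_i\in\{y_i-1\mid y\in Z\}\cup\{\rho\}\qquad(i\in[d])$$
that have no point of $Z$ below them. There are at most $(|Z|+1)^d$ such vectors. As soon as a point is returned, it is new, so we add it to $Z$ and repeat. If no point is returned, we stop.

Suppose that $y^*\in\mathcal Y_N\setminus Z$. Let $b_i$ be the smallest value in the $i$-th set above that is at least $y_i^*$. Every $y\in Z$ has a coordinate with $y_i>y_i^*$, and there $y_i>b_i$. So $b$ is one of the vectors considered, and it is feasible. Hence the algorithm does not stop before $Z=\mathcal Y_N$. ∎

We always have $\kappa\le|\mathcal Y|$. In particular, the bound is output-polynomial when all points lie on a hyperplane with positive normal, since then $\mathcal Y=\mathcal Y_N$. The tractable example of Bökler et al. (2017, Proposition 3.2) is of this kind.

In general, the dependence on $\kappa$ cannot be dropped. The hardness proof of Bökler et al. (2017, Theorem 4.4) uses acyclic digraphs, whose $s$-$t$-paths are exactly the integer flows of value one. A randomized output-polynomial algorithm for the Pareto-front of biobjective flows would therefore imply $\mathbf{NP}\subseteq\mathbf{BPP}$.

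## 6 Conclusion

We showed that the distinct objective vectors of spanning trees, arborescences and bases of a rational matrix can be ranked in time polynomial in the input and the number of vectors requested. With randomization, the same holds for assignments and integer flows. This gives ranking-based methods a running time analysis in terms of objective space alone. We close with three questions that we leave open.

**General Pairs of Matrices.** The truncated elimination is valid for every pair $(A,B)$, and decomposability only serves to bound the number of terms. Does a polynomial bound hold without it? This would extend Theorem 3.2 to the intersection of any two matroids given by rational matrices.

**Nonbipartite Matchings.** A $2$-regular multigraph with odd cycles is not the union of two perfect matchings, so the proof of Lemma 3.5 does not carry over. Can the $n^{O(k)}$ bound for general graphs be made polynomial in $k$?

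**Polynomial Delay.** Our running time is superlinear in $k$. Can the distinct costs of assignments be listed in increasing order with polynomial delay?
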